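# A short proof of second-order conditions for $C^{1,1}$ vector problems, with a correction for nonpolyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the second-order conditions of Ginchev, Guerraggio and Rocca for the problem $\min_C f(x)$, $g(x)\in -K$, with $C^{1,1}$ data and closed convex cones with nonempty interiors. We give a short proof of their sufficient conditions and their first-order necessary condition in full generality. Their second-order necessary condition is false as stated, as an example with the Lorentz cone shows. We prove it at a point $x^0$ for the directions $u$ such that $g(x^0)+tg'(x^0)u$ is within $o(t^2)$ of $-K$. This yields the whole original theorem when $K$ is polyhedral or $g(x^0)=0$. We also show that no weaker assumption on $K$, $g(x^0)$ and $g'(x^0)u$ suffices. The proof of the optimality conditions uses one expansion, one rescaling and one separation of a point from a cone.

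*Key words:* Vector optimization, $C^{1,1}$ functions, Dini derivatives, Second-order conditions, Envelope-like effect.

*Math. Subject Classification:* 90C29, 90C46, 49J52.

## 1 Introduction

The subject of this note is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^{1,1}$, that is, differentiable with locally Lipschitz derivatives. The cones $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ are closed and convex and have nonempty interiors. The main result of Ginchev, Guerraggio, Rocca [7, Theorem 5] gives, in terms of multipliers and the second-order Dini derivative, necessary conditions for weakly efficient points of (1) and sufficient conditions for isolated minimizers of order two. Our aim is to simplify its proof.

One assertion of that theorem cannot be proved as printed: the second-order necessary condition may fail when $K$ is not polyhedral. We prove every other assertion unchanged. We prove this one under an additional assumption on the direction, which is automatic for polyhedral $K$ and is the weakest possible in terms of $K$, $g(x^0)$ and $g'(x^0)u$.

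The theorem in [7] follows earlier work of Liu, Neittaanmäki, Křížek [14]. Conditions for less regular data are studied in [2, 6, 8]. The influence of the curvature of the constraint set on necessary conditions is the envelope-like effect of Kawasaki [12]. It is developed in [4, 5, 15] and, for nonsmooth vector problems, in [8, 9, 13]. Our counterexample is an instance of this effect, and the additional assumption is a known way of removing the curvature term, so we claim priority for neither. What we offer is the short proof and the sharpness statement.

Section 2 fixes the notation. Section 3 contains the theorem, its proof and a comparison with earlier proofs. Section 4 contains the counterexample and the sharpness statement, neither of which is used in the proof.

## 2 Preliminaries

All norms are Euclidean, and $d(y,M)$ is the distance from $y$ to the set $M$. The positive polar of a cone $M$ is $M'=\{\zeta\mid\langle\zeta,y\rangle\ge0\text{ for all }y\in M\}$. We use two standard facts of finite-dimensional convexity. First, $M''=M$ for a closed convex cone $M$. Second, if a point $q$ lies outside a nonempty open convex set $W$, then some $\lambda\ne0$ satisfies $\langle\lambda,\omega\rangle\le\langle\lambda,q\rangle$ for all $\omega\in\operatorname{cl}W$.

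Fix a feasible point $x^0$, so that $g(x^0)\in-K$. It is a *w-minimizer* if no feasible $x$ near $x^0$ satisfies $f(x)-f(x^0)\in-\operatorname{int}C$. It is an *i-minimizer of order two* if, for some $\alpha>0$ and all feasible $x$ near $x^0$,

$$d\big(f(x)-f(x^0),-C\big)\ge\alpha\|x-x^0\|^2 .$$

The scalar notion is due to Auslender [1]. In [7] the definition is also written with the oriented distance, which is equivalent under the usual proviso $C\neq\mathbb R^m$.

As in [7], let $K'[b]=\{\eta\in K'\mid\langle\eta,b\rangle=0\}$ and $K[b]=(K'[b])'$ for $b\in-K$. We treat the objective and the constraint together by setting

$$F(x)=\big(f(x)-f(x^0),\,g(x)\big),\qquad a=F(x^0),\qquad A=F'(x^0),$$

$$Q=C\times K,\qquad \Lambda=\{\lambda\in Q'\mid\langle\lambda,a\rangle=0\},\qquad T=C\times K[g(x^0)].$$

Since $a=(0,g(x^0))$, we have $\Lambda=C'\times K'[g(x^0)]$, and hence $T=\Lambda'$. The set of multipliers $\lambda=(\xi,\eta)$ used in [7] becomes

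$$\Delta(x^0)=\{\lambda\in\Lambda\setminus\{0\}\mid\langle\lambda,Aw\rangle=0\text{ for all }w\in\mathbb R^n\}.$$

Thus the multipliers are the nonzero elements of $Q'$ orthogonal to the subspace $\mathbb Ra+\operatorname{im}A$.

## 3 Second-order conditions

For $u\in\mathbb R^n$ and $t>0$ put

$$q(t,u)=\frac2{t^2}\big(F(x^0+tu)-a-tAu\big).$$

The second-order Dini derivative $F''_u(x^0)$ consists of all limits of $q(t_k,u)$ along sequences $t_k\to0^+$. It is the set denoted by $(f(x^0),g(x^0))''_u$ in [7].

**Lemma 1** *If $t_k\to0^+$ and $u^k\to u$, then the sequence $q(t_k,u)$ is bounded and*

$$F(x^0+t_ku^k)=a+t_kAu^k+\tfrac12t_k^2\,q(t_k,u)+o(t_k^2). \tag{2}$$

**Proof.** The remainder $R(h)=F(x^0+h)-a-Ah$ satisfies $\|R'(h)\|=O(\|h\|)$. By the mean value inequality, $\|R(t_ku)\|=O(t_k^2)$ and $\|R(t_ku^k)-R(t_ku)\|\le O(t_k)\,t_k\|u^k-u\|=o(t_k^2)$. These are the two assertions. $\square$

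We call a direction $u$ *flat* if

$$d\big(g(x^0)+tg'(x^0)u,\,-K\big)=o(t^2)\quad\text{as }t\to0^+. \tag{3}$$

The next theorem is [7, Theorem 5], except that there $\mathbb N''_d$ is asserted for all $u$ without any restriction.

**Theorem 1 (Second-order conditions)** *Let $x^0$ be feasible for (1), where $f,g$ are $C^{1,1}$ and the closed convex cones $C,K$ have nonempty interiors.*

**(Necessary Conditions)** *If $x^0$ is a w-minimizer, then every $u\in\mathbb R^n$ satisfies*

$$\mathbb N'_p:\qquad Au\notin-\operatorname{int}T,$$

*and every flat $u$ satisfies*

$$\mathbb N''_d:\qquad\text{if }Au\in-(T\setminus\operatorname{int}T),\text{ then }\ \forall q\in F''_u(x^0)\ \ \exists\lambda\in\Delta(x^0):\ \langle\lambda,q\rangle\ge0 .$$

*If moreover $K$ is polyhedral or $g(x^0)=0$, then every $u\in\mathbb R^n$ satisfies $\mathbb N''_d$.*

**(Sufficient Conditions)** *The point $x^0$ is an i-minimizer of order two provided that every $u\ne0$ satisfies one of the conditions*

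$$\mathbb S'_p:\qquad Au\notin-T,$$

$$\mathbb S''_d:\qquad Au\in-(T\setminus\operatorname{int}T)\ \text{ and }\ \forall q\in F''_u(x^0)\ \ \exists\lambda\in\Delta(x^0):\ \langle\lambda,q\rangle>0 .$$

**Proof. Necessary Conditions.** Let $u$ be flat with $f'(x^0)u\in-C$, so that $d(a+tAu,-Q)=o(t^2)$. Let $q=\lim_k q(t_k,u)$, where $t_k\to0^+$. We claim that $q$ lies outside the nonempty open convex cone

$$W=-\operatorname{int}Q+\mathbb Ra+\operatorname{im}A .$$

Otherwise $r=q+sa+Aw\in-\operatorname{int}Q$ for some $s\in\mathbb R$ and $w\in\mathbb R^n$. Apply (2) at $x^k=x^0+t_k(u+\frac12t_kw)$ and multiply by $1+\frac12st_k^2$:

$$\big(1+\tfrac12st_k^2\big)F(x^k)=(a+t_kAu)+\tfrac12t_k^2\,r+o(t_k^2). \tag{4}$$

The right-hand side belongs to $-Q+\frac12t_k^2\,(r+o(1))$, hence to $-\operatorname{int}Q$ for large $k$. The factor on the left is eventually positive, so $F(x^k)\in-\operatorname{int}Q$. Thus $x^k$ is feasible and $f(x^k)-f(x^0)\in-\operatorname{int}C$. Since $x^k\to x^0$, this is a contradiction.

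Separation now gives $\lambda\ne0$ with $\langle\lambda,\omega\rangle\le\langle\lambda,q\rangle$ for all $\omega\in\operatorname{cl}W$. The set $\operatorname{cl}W$ contains the cone $-Q$ and the subspace $\mathbb Ra+\operatorname{im}A$. Being bounded above on both, $\lambda$ is nonpositive on the first and zero on the second. So $\lambda\in\Delta(x^0)$, and $\omega=0$ gives $\langle\lambda,q\rangle\ge0$. This proves $\mathbb N''_d$.

The argument applies in particular to $u=0$, $q=0$, so some $\lambda\in\Delta(x^0)$ exists. It is nonzero and nonnegative on $T=\Lambda'$, hence negative on $-\operatorname{int}T$. Since it vanishes on $\operatorname{im}A$, condition $\mathbb N'_p$ holds for every $u$.

For the last assertion, let $Au\in-T$. If $K$ is given by finitely many inequalities $\langle\eta^i,z\rangle\ge0$, then for each $i$ either $\langle\eta^i,g(x^0)\rangle<0$, or $\eta^i\in K'[g(x^0)]$ and so $\langle\eta^i,g'(x^0)u\rangle\le0$. If $g(x^0)=0$, then $g'(x^0)u\in-K[0]=-K$. In both cases $g(x^0)+tg'(x^0)u\in-K$ for small $t>0$, so $u$ is flat.

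**Sufficient Conditions.** Suppose that $x^0$ is not an i-minimizer of order two. Then there are feasible points $x^k=x^0+t_ku^k$ with $t_k\to0^+$, $\|u^k\|=1$ and $d(F(x^k),-Q)=o(t_k^2)$. Along a subsequence, $u^k\to u\neq0$ and, by Lemma 1, $q(t_k,u)\to q\in F''_u(x^0)$. Each $\lambda\in\Lambda$ satisfies $\langle\lambda,a\rangle=0$ and $\langle\lambda,F(x^k)\rangle\le\|\lambda\|\,d(F(x^k),-Q)$. Therefore (2) gives

$$t_k\langle\lambda,Au^k\rangle+\tfrac12t_k^2\langle\lambda,q\rangle\le o(t_k^2). \tag{5}$$

Dividing by $t_k$ and passing to the limit, we get $\langle\lambda,Au\rangle\le0$ for all $\lambda\in\Lambda$. Hence $Au\in-T$, and $\mathbb S'_p$ fails. For $\lambda\in\Delta(x^0)$ the first term of (5) is zero, and dividing by $t_k^2$ gives $\langle\lambda,q\rangle\le0$. Hence $\mathbb S''_d$ fails too, contrary to the hypothesis. $\square$

Several ingredients of this proof are familiar. Lemma 1 is a qualitative form of [7, Lemma 1]. Testing along parabolas and then separating is the classical scheme, see Ben-Tal, Zowe [3], and it is also used in [7]. Combining $f-f(x^0)$ with $g$ is standard; see for instance Ivanov [10]. The sufficiency argument starts from the same sequence as the one in [7].

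The main saving comes from the scalar factor in (4). It exploits the known fact that the feasible directions of the cone $-Q$ at $a$ form the set $-Q+\mathbb Ra$ (see [4]). The factor produces the term $sa$ without affecting membership in $-\operatorname{int}Q$. Consequently we never have to return from the tangent cone to the cone itself, and complementary slackness and stationarity come from the same orthogonality relation.

In [7] that return requires a finite covering of the unit vectors of $K'$, inside a separate primal theorem which treats the first and second orders in turn. Here the covering and the primal theorem disappear, and the first order follows from the case $u=0$. In the sufficiency part, the single inequality (5) replaces the dual formula for the oriented distance, the three $\varepsilon/3$ estimates, their repetition for $g$, and the final limit computation.

Among later proofs of necessary conditions, that of Huy, Kien, Lee, Tuyen [9] follows Páles, Zeidan [15]. It uses a calculus of second-order variation sets and the Dubovitskii–Milyutin separation of several sets. It concerns the componentwise order, but allows Banach spaces and equality constraints, which we do not treat. Ivanov [11] argues through Kakutani's fixed point theorem, for twice differentiable data and directions with $g'(x^0)u\in-K$. None of these tools is needed above. Our step-by-step comparison is limited to [7, 9, 11].

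## 4 Sharpness of the necessary conditions

Flatness cannot be dropped, even for a scalar quadratic objective and an affine constraint with a strictly feasible point.

**Example 1** Let $C=\mathbb R_+$, $K=\{z\in\mathbb R^3\mid z_3\ge\sqrt{z_1^2+z_2^2}\}$, and

$$f(x_1,x_2)=-4x_1-x_2^2,\qquad g(x_1,x_2)=(x_1,x_2,-1),\qquad x^0=(1,0).$$

The feasible set is the closed unit disc. On it $\|x-x^0\|^2\le2(1-x_1)$, so

$$f(x)-f(x^0)=4(1-x_1)-x_2^2\ge\|x-x^0\|^2 .$$

Thus $x^0$ is a w-minimizer, and even an i-minimizer of order two. Since $K'=K$, we have $K'[g(x^0)]=\mathbb R_+(1,0,1)$ and $K[g(x^0)]=\{z\mid z_1+z_3\ge0\}$. The multipliers are $\lambda=(\xi,(4\xi,0,4\xi))$ with $\xi>0$.

For $u=(0,1)$ we have $Au=(0,(0,1,0))\in-(T\setminus\operatorname{int}T)$, and the only element of $F''_u(x^0)$ is $q=(-2,(0,0,0))$. Every multiplier gives $\langle\lambda,q\rangle=-2\xi<0$. Hence $\mathbb N''_d$ fails.

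The faulty step in [7] is in the proof of Theorem 4. There the feasibility of points $x$ tending to $x^0$ along a parabola is inferred from $g(x)-g(x^0)\in-\operatorname{int}K[g(x^0)]$. In Example 1 the points $x=(1-t^2/8,\,t)$, $t>0$, satisfy this inclusion, yet all lie outside the disc.

The next result shows that every failure of (3) in a tangent direction leads to a counterexample.

**Theorem 2 (Flatness cannot be weakened)** *Let $K\subset\mathbb R^p$ be a closed convex cone with nonempty interior, and let $b\in-K$, $v\in-K[b]$. The following statements are equivalent.*

*(a) $d(b+tv,-K)=o(t^2)$ as $t\to0^+$.*

*(b) Condition $\mathbb N''_d$ holds for every problem (1) with this cone $K$, every w-minimizer $x^0$ with $g(x^0)=b$, and every $u$ with $g'(x^0)u=v$.*

**Proof.** Theorem 1 shows that (a) implies (b). Suppose that (a) fails. The function $\rho(t)=d(b+tv,-K)$ is convex and nonnegative, and $\rho(0)=0$, so it is nondecreasing for $t\ge0$. Choose $\varepsilon>0$ and $t_k\to0^+$ with $\rho(t_k)>9\varepsilon t_k^2$ and $3t_{k+1}<t_k$. The intervals $I_k=[t_k,3t_k]$ are then disjoint.

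Take a unit vector $e\in\operatorname{int}K$ and put $\varphi(s)=-(s-1)^2(s-3)^2$. Let $n=m=1$, $C=\mathbb R_+$, and

$$g(x)=b+xv-\varepsilon x^2e,\qquad f(x)=\begin{cases}t_k^2\,\varphi(x/t_k),&x\in I_k,\\[2pt] 0,&x\notin\bigcup_kI_k.\end{cases}$$

Both $\varphi$ and $\varphi'$ vanish at $1$ and $3$, and $|f(x)|\le x^2$. Hence $f$ is differentiable everywhere, and $f'$ vanishes outside the interiors of the $I_k$. On each $I_k$ the derivative $f'$ has the Lipschitz constant $\max_{[1,3]}|\varphi''|$, which does not depend on $k$. So $f$ is $C^{1,1}$.

For $x\in I_k$ we have

$$d(g(x),-K)\ge\rho(x)-\varepsilon x^2\ge\rho(t_k)-9\varepsilon t_k^2>0 .$$

Therefore $f$ vanishes on the feasible set, and $x^0=0$ is a w-minimizer. For $u=1$ we have $Au=(0,v)\in-(T\setminus\operatorname{int}T)$ and $q(2t_k,u)=(-\frac12,-2\varepsilon e)$ for all $k$. This element of $F''_u(x^0)$ lies in $-\operatorname{int}Q$, so every nonzero $\lambda\in Q'$ is negative on it. Thus (b) fails. $\square$

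Finally, the proof of Theorem 1 also yields the usual curvature term (compare [4, 5, 9, 12, 15]) for directions which need not be flat. Let $x^0$ be a w-minimizer, $f'(x^0)u\in-C$ and $q\in F''_u(x^0)$. Suppose that the convex set

$$H=\big\{h\in\mathbb R^p\ \big|\ d\big(g(x^0)+tg'(x^0)u+\tfrac12t^2h,\,-K\big)=o(t^2)\big\}$$

is nonempty. For $h\in H$, use (4) with $q-(0,h)$ in place of $q$ in the definition of $r$, and with $a+t_kAu+\frac12t_k^2(0,h)$ as the first term on the right. The same contradiction shows that $q-(0,h)\notin W$. Separating $q$ from the open convex set $W+(\{0\}\times H)$ gives, as before, a multiplier $\lambda=(\xi,\eta)\in\Delta(x^0)$, now with

$$\langle\lambda,q\rangle\ge\sup_{h\in H}\langle\eta,h\rangle .$$

Flatness means exactly that $0\in H$. In Example 1 we have $H=\{h\mid h_1+h_3\le-1\}$, and the inequality reads $-2\xi\ge-4\xi$.
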